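\documentclass[pre,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Wd}{W_{\rm diss}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Acceleration of the Hamiltonian Jarzynski estimator from an oscillator equation for the power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Jarzynski equality turns samples of nonequilibrium work into estimates of partition functions. Ishida and Hasegawa showed that, when a harmonic potential is transported or scaled in a time $\tau$, virtual Hamiltonian trajectories reduce the dissipation from order $\tau^{-1}$ to order $\tau^{-2}$ and give zero variance at special durations. In this paper, we prove their result without computing trajectories, propagators, or time-dependent distributions. In both protocols, the power delivered along each Hamiltonian trajectory is a pure sinusoid, and one integration gives the rate and all the zeros. A single relaxation equation gives the Langevin comparison. We also establish the acceleration for the actual variance of the estimator, and extend the second-order bound to rotation and to transport of anharmonic potentials.
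\end{abstract}

\maketitle

\section{Introduction}

Many computations in statistical physics and Bayesian inference come down to a partition function
\begin{equation}
Z=\int e^{-U_{\rm end}(q)}\,\dd q ,
\end{equation}
where the inverse temperature is set to one. A way to obtain it is to start from an equilibrium state with a known partition function $Z_0$, deform the potential into $U_{\rm end}$ in a time $\tau$, and record the work $W$. The Jarzynski equality \cite{Jarzynski1997},
\begin{equation}
\av{e^{-W}}=e^{-\Delta F},
\label{eq:JE}
\end{equation}
then determines the free energy difference $\Delta F$, and hence $Z$. The sample average converges slowly when the dissipation is large \cite{Jarzynski2006}. Remedies include escorting flow fields, applied during the simulation \cite{Vaikuntanathan2008} or after it \cite{Lee2026}.

Ishida and Hasegawa \cite{Ishida2021} proposed replacing the overdamped Langevin dynamics by Hamiltonian dynamics with a virtual momentum and mass. Their main theoretical result concerns parallel transport of a harmonic potential and its scaling with a time-dependent mass: the dissipation is of second order in $1/\tau$ instead of first order, and the variance vanishes at a sequence of durations. For each protocol, they solve for the trajectories, construct the final density, and evaluate a Kullback--Leibler divergence. They treat the Langevin dynamics analytically for transport and numerically for scaling.

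Other routes to the Hamiltonian formulas are available. Transport is a forced oscillator, solved by a complex amplitude \cite{Landau}. Scaling is a Caldirola--Kanai oscillator \cite{Caldirola1941,Kanai1948}, whose work statistics can be expressed through two fundamental solutions \cite{Qian2019}. The closest work to ours is that of Rezek \emph{et al.}\ \cite{Rezek2009} and Uzdin \emph{et al.}\ \cite{Uzdin2013} on a trap of varying frequency. They use closed equations for the energy, the Lagrangian, and the product $qp$, and solve the resulting $3\times3$ system. We borrow the use of these three quantities from them. Finite-time zeros of the excess work are also known within linear response \cite{Acconcia2015}. On the Langevin side, the transport formula goes back to Ref.~\cite{Mazonka1999}, and writing the mean work as an integrated squared speed plus boundary terms is a device of Ref.~\cite{Schmiedl2007}.

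In this paper, we derive the result of Ref.~\cite{Ishida2021} from one observation: in both protocols, the power $P$ satisfies $\ddot P=-\nu^2P$ on every Hamiltonian trajectory. Zero variance then expresses the fact that a sinusoid integrates to zero over a period. No change of coordinates or matrix is needed, and the only averages required are those of equipartition at $t=0$. The saving is largest for scaling, which becomes nearly as short as transport.

\section{Method}

We recall the two estimators of Ref.~\cite{Ishida2021}. Let $U(q;t)$, $0\le t\le\tau$, be a protocol ending at $U_{\rm end}$. The position $q$ is one-dimensional unless stated otherwise, and a dot denotes a total time derivative.

The Langevin Jarzynski estimator (LJE) draws $q(0)$ with density proportional to $e^{-U(q;0)}$ and uses
\begin{equation}
\dot q=-\partial_qU+\sqrt2\,\xi,\qquad
W=\int_0^\tau\partial_tU\,\dd t,
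\label{eq:Langevin}
\end{equation}
where $\xi$ is standard white noise. Its free energy is $F(t)=-\log\int e^{-U}\dd q$, so $e^{-\Delta F}=Z/Z_0$.

The Hamiltonian Jarzynski estimator (HJE) sets $H=K+U$ with $K=p^2/[2m(t)]$. It draws $(q(0),p(0))$ with density proportional to $e^{-H(q,p;0)}$ and uses
\begin{equation}
\dot q=\frac pm,\qquad \dot p=-\partial_qU,\qquad
W=\int_0^\tau P\,\dd t,
\label{eq:Hamilton}
\end{equation}
where $P=\partial_tH=\dot H$ is the power. Its free energy is $F(t)=-\log\int e^{-H}\dd q\,\dd p$, so $e^{-\Delta F}=\sqrt{m(\tau)/m(0)}\,Z/Z_0$.

Each estimator averages $e^{-W}$ over independent trajectories. As in Ref.~\cite{Ishida2021}, we compare them through the dissipative work
\begin{equation}
\Wd=\av W-\Delta F .
\end{equation}
If an estimator has zero variance, Eq.~\eqref{eq:JE} forces $W=\Delta F$ almost surely. Hence $\Wd>0$ implies positive variance.

\section{Theoretical analysis}

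The main result of Ref.~\cite{Ishida2021} is stated in Secs.~\ref{sec:transport} and \ref{sec:scaling}. Its proof rests on two scalar equations, which we integrate here and verify by differentiation in Appendices \ref{app:LT}--\ref{app:HS}. Sections \ref{sec:variance} and \ref{sec:rotation} contain extensions, on which this proof does not depend.

In both protocols, $U$ is harmonic with width $\sigma$, and $m\sigma^2$ is constant. The phase-space partition function is $2\pi\sqrt{m\sigma^2}$, so the HJE has $\Delta F=0$. Its power will be shown to satisfy
\begin{equation}
\ddot P=-\nu^2P,\qquad \av{P(0)}=0,\qquad \av{\dot P(0)}>0,
\label{eq:osc}
\end{equation}
with a constant $\nu>0$ common to all trajectories. Integrating the sinusoid and then averaging, we find
\begin{align}
W&=P(0)\,\frac{\sin\nu\tau}{\nu}+\dot P(0)\,\frac{1-\cos\nu\tau}{\nu^2},
\label{eq:work}\\
\Wd&=\av{\dot P(0)}\,\frac{1-\cos\nu\tau}{\nu^2}.
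\label{eq:HJE}
\end{align}
If $\nu\tau$ is a multiple of $2\pi$, then $W=0$ on every trajectory. Otherwise $\Wd>0$. Thus the HJE has zero variance exactly when
\begin{equation}
\nu\tau=2\pi n,\qquad n=1,2,\dots .
\label{eq:zeros}
\end{equation}

For the LJE, $\Wd=\int_0^\tau R\,\dd t$, where $R=\av{\partial_tU}-\dot F$. Let $\lambda(t)$ be the driven parameter, namely the center or the width of the potential; in both protocols $\dot\lambda\ne0$. We will exhibit a lag $\ell(t)$ and a rate $\kappa(t)>0$ such that
\begin{equation}
R=\kappa\ell,\qquad \dot\ell=\dot\lambda^2-R,\qquad \ell(0)=0 .
\label{eq:relax}
\end{equation}
Integration gives
\begin{align}
\Wd&=\int_0^\tau\dot\lambda^2\,\dd t-\ell(\tau),
\label{eq:LJE}\\
\ell(t)&=\int_0^t\dot\lambda(s)^2\,e^{-\int_s^t\kappa(s')\dd s'}\,\dd s .
\label{eq:lag}
\end{align}
In particular, $0<\ell(t)\le\max\dot\lambda^2/\min\kappa$ for $t>0$. Hence $R>0$ for $t>0$, and the LJE has positive dissipation and variance at every finite $\tau$.

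\subsection{Parallel transport}
\label{sec:transport}

Fix $\sigma,m_0>0$ and a distance $\mu\neq0$, and let
\begin{equation}
U(q;t)=\frac{(q-vt)^2}{2\sigma^2},\qquad v=\frac\mu\tau,\qquad m(t)=m_0 .
\end{equation}
For every $\tau>0$,
\begin{align}
\Wd^{\rm LJE}&=\frac{\mu^2}{\tau}-\frac{\mu^2\sigma^2}{\tau^2}\left(1-e^{-\tau/\sigma^2}\right),
\label{eq:LT}\\
\Wd^{\rm HJE}&=\frac{m_0\mu^2}{\tau^2}\left(1-\cos\frac{\tau}{\sqrt{m_0}\,\sigma}\right).
\label{eq:HT}
\end{align}
The proofs are in Appendices \ref{app:LT} and \ref{app:HT}. Both expressions tend to $\mu^2/(2\sigma^2)$ as $\tau\to0$. For large $\tau$, the first is asymptotic to $\mu^2/\tau$, whereas the second is at most $2m_0\mu^2/\tau^2$. Whatever the distance, the HJE has zero variance exactly at
\begin{equation}
\tau=2\pi n\sqrt{m_0}\,\sigma,\qquad n=1,2,\dots .
\label{eq:zerosT}
\end{equation}
The factor $(2n+1)\pi$ printed in Ref.~\cite{Ishida2021} should read $2\pi n$, as Eq.~(18) of that paper also shows.

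For a multidimensional harmonic potential, both dynamics separate along the principal axes, and Eqs.~\eqref{eq:LT} and \eqref{eq:HT} are summed over these axes. The HJE has zero variance when every displaced axis satisfies Eq.~\eqref{eq:zerosT}.

\subsection{Scaling}
\label{sec:scaling}

Fix $\alpha>0$ and widths $\sigma_0\ne\sigma_\tau$. Put $\gamma=\log(\sigma_\tau^2/\sigma_0^2)$ and $g=\gamma/(2\tau)$, and let
\begin{equation}
\sigma(t)=\sigma_0e^{gt},\quad
U(q;t)=\frac{q^2}{2\sigma(t)^2},\quad
m(t)=\frac{\alpha}{\sigma(t)^2}.
\end{equation}
For every $\tau>0$, with $\sigma_{\max}=\max(\sigma_0,\sigma_\tau)$,
\begin{equation}
0<\frac{\gamma(\sigma_\tau^2-\sigma_0^2)}{4\tau}-\Wd^{\rm LJE}
\le\frac{\gamma^2\sigma_{\max}^4}{8\tau^2}.
\label{eq:LS}
\end{equation}
For $\tau>\sqrt\alpha\,|\gamma|/2$, the range considered in Ref.~\cite{Ishida2021},
\begin{equation}
\Wd^{\rm HJE}=\frac{\gamma^2}{2}\left(\frac{\sin\omega\tau}{\omega\tau}\right)^2,
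\qquad \omega=\sqrt{\frac1\alpha-g^2}.
\label{eq:HS}
\end{equation}
The proofs are in Appendices \ref{app:LS} and \ref{app:HS}. The LJE is of first order because $\gamma(\sigma_\tau^2-\sigma_0^2)>0$, and the HJE is of second order because $\omega\to\alpha^{-1/2}$. The HJE has zero variance exactly at
\begin{equation}
\tau=\sqrt{\alpha\left(\gamma^2/4+\pi^2n^2\right)},\qquad n=1,2,\dots .
\label{eq:zerosS}
\end{equation}
The durations listed in Ref.~\cite{Ishida2021} are the case $\alpha=1$.

Equation \eqref{eq:HS} is a reduced form of Eq.~(25) of Ref.~\cite{Ishida2021}, which reads $\Wd=(B-1)\sin^2\omega\tau$ with
\begin{equation}
B=\frac{\alpha(\omega^2+g^2)^2}{2\omega^2}+\frac1{2\alpha\omega^2}+\frac{g^2}{\omega^2}.
\end{equation}
Indeed, $\omega^2+g^2=1/\alpha$ gives $B-1=2g^2/\omega^2$.

\subsection{Variance of the estimators}
\label{sec:variance}

Reference \cite{Ishida2021} uses $\Wd$ as a proxy for the statistical error, and this step can be made exact. The relative variance of an average over $M$ trajectories is $V/M$, where $V=\av{e^{-2(W-\Delta F)}}-1$. For parallel transport, both estimators satisfy
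\begin{equation}
V=e^{2\Wd}-1 .
\label{eq:VT}
\end{equation}
For scaling,
\begin{align}
V^{\rm LJE}&\ge\frac{\gamma(\sigma_\tau^2-\sigma_0^2)}{4\tau}-\frac{\gamma^2\sigma_{\max}^4}{8\tau^2},
\label{eq:VLS}\\
V^{\rm HJE}&=\left(1-4\Wd^{\rm HJE}\right)^{-1/2}-1 ,
\label{eq:VHS}
\end{align}
where Eq.~\eqref{eq:VHS} holds for $\Wd^{\rm HJE}<1/4$, and $V^{\rm HJE}$ is infinite otherwise. The proofs are in Appendix \ref{app:V}. In both protocols, therefore, the variance of the HJE is $O(\tau^{-2})$ for large $\tau$, while that of the LJE is at least a positive constant times $\tau^{-1}$.

\subsection{Rotation and anharmonic potentials}
\label{sec:rotation}

The second-order rate persists in some protocols whose power is not a single sinusoid. Let $m(t)=m_0$, and let $U_0$ be any smooth potential on $\mathbb R^N$ that is bounded below and has $e^{-U_0}$ integrable. For the transport $U(q;t)=U_0(q-\mu t/\tau)$,
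\begin{equation}
\Wd^{\rm HJE}\le\frac{2m_0\|\mu\|^2}{\tau^2}.
\label{eq:general}
\end{equation}
Equation \eqref{eq:HT} shows that the constant cannot be improved.

For the uniform rotation of $U_0(x,y)=ax^2+by^2$, with $a,b>0$, through the angle $\pi/2$,
\begin{equation}
\Wd^{\rm HJE}\le-\frac12\log\left[\left(1-\frac\varepsilon a\right)\left(1-\frac\varepsilon b\right)\right],
\label{eq:rotation}
\end{equation}
provided that $\varepsilon=\pi^2m_0/(2\tau^2)<\min(a,b)$. This bound is again $O(\tau^{-2})$. Both inequalities are proved in Appendix \ref{app:G}.

\section{Concluding remarks}

We have obtained the second-order acceleration and the zero-variance durations of Ref.~\cite{Ishida2021} by following the power alone. The argument also explains the two rates. In either dynamics the mean excess power is of order $\tau^{-2}$. Under the Langevin dynamics it stays positive and accumulates throughout the duration $\tau$. Under the Hamiltonian dynamics it cancels over each period, and only the last, incomplete period contributes.

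Reference \cite{Ishida2021} also reports numerical findings on scaling at constant mass, on combined transport and scaling, and on multimodal and polymer models. These lie outside the result proved here, and we make no claim about them. It would be useful to know whether a bound like Eq.~\eqref{eq:general} holds for a suitable mass schedule when one well splits into several.

\appendix

\section{$\Wd$ of the LJE for parallel transport}
\label{app:LT}

Put $\ell=v(vt-\av q)$, so that $\ell(0)=0$. Since $F$ is constant, $R=\av{\partial_tU}=\ell/\sigma^2$. Averaging Eq.~\eqref{eq:Langevin} gives $\dd\av q/\dd t=(vt-\av q)/\sigma^2$, and hence
\begin{equation}
\dot\ell=v^2-R .
\end{equation}
This is Eq.~\eqref{eq:relax} with $\lambda=vt$ and $\kappa=1/\sigma^2$. Thus $\ell(\tau)=v^2\sigma^2(1-e^{-\tau/\sigma^2})$, and Eq.~\eqref{eq:LJE} becomes Eq.~\eqref{eq:LT}.

\section{$\Wd$ of the HJE for parallel transport}
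\label{app:HT}

The power is $P=-v(q-vt)/\sigma^2=v\dot p$. Therefore
\begin{equation}
\dot P=\frac{v^2}{\sigma^2}-\frac{vp}{m_0\sigma^2},\qquad
\ddot P=-\frac{P}{m_0\sigma^2}.
\end{equation}
Initially $\av q=\av p=0$, so Eq.~\eqref{eq:osc} holds with $\nu=1/(\sqrt{m_0}\,\sigma)$ and $\av{\dot P(0)}=v^2/\sigma^2$. Equations \eqref{eq:HJE} and \eqref{eq:zeros} become Eqs.~\eqref{eq:HT} and \eqref{eq:zerosT}.

\section{$\Wd$ of the LJE for scaling}
\label{app:LS}

Put $\ell=g(\sigma^2-\av{q^2})/2$, so that $\ell(0)=0$. Since $\partial_tU=-gq^2/\sigma^2$ and $\dot F=-g$, we have $R=2\ell/\sigma^2$. It\^o's formula gives $\dd\av{q^2}/\dd t=2-2\av{q^2}/\sigma^2$, and hence
\begin{equation}
\dot\ell=g^2\sigma^2-R=\dot\sigma^2-R .
\end{equation}
This is Eq.~\eqref{eq:relax} with $\lambda=\sigma$ and $\kappa=2/\sigma^2$. Here $\int_0^\tau\dot\sigma^2\dd t=g(\sigma_\tau^2-\sigma_0^2)/2$, and Eq.~\eqref{eq:lag} gives $0<\ell(\tau)\le g^2\sigma_{\max}^4/2$. Equation \eqref{eq:LJE} now yields Eq.~\eqref{eq:LS}.

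\section{$\Wd$ of the HJE for scaling}
\label{app:HS}

With $K=\sigma^2p^2/(2\alpha)$ and $U=q^2/(2\sigma^2)$, Eq.~\eqref{eq:Hamilton} gives
\begin{equation}
\dot K=2gK-\frac{qp}{\alpha},\qquad
\dot U=-2gU+\frac{qp}{\alpha},
\end{equation}
together with the virial identity $\dd(qp)/\dd t=2(K-U)$. Thus $P=2g(K-U)$ is the time derivative of both $H$ and $gqp$. Therefore
\begin{equation}
\dot P=4g^2H-\frac4\alpha\,gqp,\qquad
\ddot P=\left(4g^2-\frac4\alpha\right)P .
\end{equation}
Initially $\av K=\av U=1/2$ and $\av{qp}=0$, so Eq.~\eqref{eq:osc} holds with $\nu=2\omega$ and $\av{\dot P(0)}=4g^2$. Equations \eqref{eq:HJE} and \eqref{eq:zeros} become Eqs.~\eqref{eq:HS} and \eqref{eq:zerosS}. This completes the proof of the main result.

\section{Variance of the LJE and HJE}
\label{app:V}

For transport, $W$ is an affine functional of the Gaussian initial state and, for the LJE, of the noise. It is therefore Gaussian. Since $\Delta F=0$, its mean is $\Wd$, and Eq.~\eqref{eq:JE} forces its variance to be $2\Wd$. This gives Eq.~\eqref{eq:VT}.

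For the LJE under scaling, we use the reversed protocol, as in Ref.~\cite{Jarzynski2006}. Let $w$ and $\tilde w$ denote work minus free energy difference for the protocols $U(q;t)$ and $U(q;\tau-t)$, each started in equilibrium. Crooks's theorem \cite{Crooks1999} states that $\av{e^{-w}\phi(w)}=\av{\phi(-\tilde w)}$ for every measurable $\phi\ge0$. Taking $\phi(w)=e^{-w}$, we obtain $V=\av{e^{\tilde w}}-1\ge\av{\tilde w}$. The reversed protocol is the scaling protocol with $\sigma_0$ and $\sigma_\tau$ exchanged, so Eq.~\eqref{eq:LS} gives Eq.~\eqref{eq:VLS}.

For the HJE under scaling, Eq.~\eqref{eq:work} is a quadratic form in the centered Gaussian initial state. Hence $W=(c_1z_1^2+c_2z_2^2)/2$ with independent standard normal variables $z_1,z_2$ and $c_1+c_2=2\Wd\ge0$. Equation \eqref{eq:JE} gives $(1+c_1)(1+c_2)=1$, that is, $c_1c_2=-2\Wd$. It follows that
\begin{equation}
(1+2c_1)(1+2c_2)=1-4\Wd .
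\end{equation}
At least one factor on the left is positive. Thus $\av{e^{-2W}}$ equals the inverse square root of this product when the product is positive, and diverges otherwise. This proves Eq.~\eqref{eq:VHS}. Such divergences for parametric oscillators were studied in Ref.~\cite{Deng2017}.

\section{$\Wd$ of the HJE for rotation and anharmonic potentials}
\label{app:G}

In both protocols of Sec.~\ref{sec:rotation}, the potential is carried by a rigid velocity field $u(q)$, so $\partial_tU=-u\cdot\nabla U$ and $\Delta F=0$. Trajectories exist on all of $[0,\tau]$, by energy conservation in the moving frame for transport and by linearity for rotation.

Put $G=u(q)\cdot p$. The Jacobian matrix of $u$ is antisymmetric, so $\dot G=u\cdot\dot p=P$. Hence $H-G$, the classical Jacobi integral, is conserved, and along each trajectory
\begin{equation}
e^{-H(0)}e^{G(0)+G(\tau)}=e^{-H(\tau)}e^{2G(\tau)} .
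\end{equation}
We integrate over the initial state and change variables to the final state by Liouville's theorem, as in Refs.~\cite{Jarzynski1997,Hummer2001}. This gives
\begin{equation}
\av{e^{G(0)+G(\tau)}}=\av{e^{2G}}_{\rm eq}=\av{e^{2m_0\|u(q)\|^2}}_{\rm eq},
\end{equation}
where $\av\cdot_{\rm eq}$ is the equilibrium average for the final Hamiltonian and the last step integrates out $p$. Now $G(0)+G(\tau)=W+2G(0)$ and $\av{G(0)}=0$, so Jensen's inequality yields
\begin{equation}
\Wd\le\log\av{e^{2m_0\|u(q)\|^2}}_{\rm eq}.
\end{equation}
For transport, $u=\mu/\tau$, which proves Eq.~\eqref{eq:general}. For rotation, $2m_0\|u\|^2=\varepsilon(x^2+y^2)$ and the final equilibrium density is proportional to $e^{-bx^2-ay^2}$. The Gaussian integral gives Eq.~\eqref{eq:rotation}.

\begin{thebibliography}{99}
\bibitem{Jarzynski1997} C. Jarzynski, Phys. Rev. Lett. \textbf{78}, 2690 (1997).
\bibitem{Jarzynski2006} C. Jarzynski, Phys. Rev. E \textbf{73}, 046105 (2006).
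\bibitem{Vaikuntanathan2008} S. Vaikuntanathan and C. Jarzynski, Phys. Rev. Lett. \textbf{100}, 190601 (2008).
\bibitem{Lee2026} S. Lee and C. Jarzynski, Estimating free energy differences with virtually escorted trajectories, arXiv:2606.30451 (2026).
\bibitem{Ishida2021} N. Ishida and Y. Hasegawa, Accelerated Jarzynski estimator with deterministic virtual trajectories, arXiv:2103.00529 (2021).
\bibitem{Landau} L. D. Landau and E. M. Lifshitz, \emph{Mechanics}, 3rd ed. (Pergamon, Oxford, 1976), Sec.~22.
\bibitem{Caldirola1941} P. Caldirola, Nuovo Cimento \textbf{18}, 393 (1941).
\bibitem{Kanai1948} E. Kanai, Prog. Theor. Phys. \textbf{3}, 440 (1948).
\bibitem{Qian2019} Y. Qian and F. Liu, Computing characteristic functions of quantum work in phase space, arXiv:1911.05905 (2019).
\bibitem{Rezek2009} Y. Rezek, P. Salamon, K. H. Hoffmann, and R. Kosloff, Europhys. Lett. \textbf{85}, 30008 (2009).
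\bibitem{Uzdin2013} R. Uzdin, E. Dalla Torre, R. Kosloff, and N. Moiseyev, A third-order exceptional point effect on the dynamics of a single particle in a time-dependent harmonic trap, arXiv:1212.3077 (2012).
\bibitem{Acconcia2015} T. V. Acconcia and M. V. S. Bonan\c{c}a, Degenerate optimal paths in thermally isolated systems, arXiv:1502.03625 (2015).
\bibitem{Mazonka1999} O. Mazonka and C. Jarzynski, arXiv:cond-mat/9912121 (1999).
\bibitem{Schmiedl2007} T. Schmiedl and U. Seifert, Phys. Rev. Lett. \textbf{98}, 108301 (2007).
\bibitem{Crooks1999} G. E. Crooks, Phys. Rev. E \textbf{60}, 2721 (1999).
\bibitem{Deng2017} J. Deng, A. M. Tan, P. H\"anggi, and J. Gong, Merits and qualms of work fluctuations in classical fluctuation theorems, arXiv:1608.07025 (2016).
\bibitem{Hummer2001} G. Hummer and A. Szabo, Proc. Natl. Acad. Sci. U.S.A. \textbf{98}, 3658 (2001).
\end{thebibliography}

\end{document}
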